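# Stable Irregular Dynamics Programmed by Initial Conditions in Random Inhibitory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations indicate that sparse random networks of inhibitory neurons have stable, irregular transients that are exponentially long in the network size $N$. We study identical leaky integrate-and-fire neurons with identical delayed synapses, for an explicit open set of parameters with the drive just above threshold. The connectivity is either sparse Erdős–Rényi of mean degree $K\ge\log^6N$, or random regular on two populations with large fixed degree $K$. We prove that almost every such network can iterate every Boolean circuit whose size times depth is at most $N/(K\log N)^C$. The circuit is selected by the initial condition alone, and the trajectory tolerates phase errors of a size independent of $N$. In particular, there are stable transients lasting $2^{N/(K\log N)^C}$ firing cycles, during which a subpopulation has discrete-time Poisson statistics on windows of $N/(K\log N)^C$ space-time bins. Long-term prediction is PSPACE-hard under randomized reductions. The initial conditions are specially chosen, and most neurons fire rhythmically.

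---

Irregular spiking arises naturally in large random networks of neurons [1], and it does not require sensitivity to small perturbations. Globally coupled inhibitory networks without delay settle quickly on periodic orbits [2]. Diluted ones show long irregular transients with a negative Lyapunov exponent [3], a phenomenon known as stable chaos [4]. Jahnke, Memmesheimer and Timme [5] explained this stability for delayed inhibition: as long as the order of events is preserved, each interaction averages earlier perturbations. To preserve that order for all time along an irregular trajectory, they assumed Poisson statistics for the margins between events. They also suggested that such dynamics may be predictable in practice. The evidence that the transients grow exponentially with network size is numerical [3,4,6].

Rigorous constructions of complex dynamics usually start by designing a network. Suitable weights and delays produce prescribed spike patterns [7] or universal computation [8], and universality in automata networks is formulated for families in which the graph may be chosen [9]. For random connectivity, Just and Ahn [10] proved superpolynomial periods, but only polynomial transients, in a discrete-time model near the percolation threshold. We know of no published superpolynomial lower bound on transients in a random network of identical inhibitory integrate-and-fire neurons.

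Here we obtain such a bound from a universality theorem. For the parameters and ensembles specified below, the network is drawn once and never modified. A suitable initial state makes it generate its own clock and turns selected neurons into logic gates. We control every spike for infinite time, with no statistical assumption about the trajectory.

The membrane potentials obey
$$
\frac{d}{dt}V_i=I-V_i-\varepsilon\sum_{j=1}^N\sum_k A_{ij}\,\delta(t-t_{j,k}-\tau).\tag{1}
$$
Here $A_{ij}$ counts the connections from $j$ to $i$, and $t_{j,k}$ are the spike times of $j$. A neuron spikes on reaching $V=1$ and is reset to $0$. For mean degree $K$ we assume that
$$
\tau,\quad K\varepsilon,\quad K(I-1)\qquad\text{lie within }1\%\text{ of}\qquad 0.1,\quad 7,\quad 1.\tag{2}
$$
Up to a constant, the *phase* of a neuron is minus the time it would need to fire without further input. We consider two ensembles.

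- **(a)** Each connection between distinct neurons is present independently with probability $K/N$, where $\log^6N\le K\le N^{c_0}$.
- **(b)** The degree $K\ge K_0$ is fixed and even, and the neurons form two equal populations. Each of the four blocks of $A$ is a sum of $K/2$ independent uniform permutation matrices.

In (b) no parameter depends on $N$. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute, and $N$ is large.

**Theorem.** *There are constants $K_0,C_0,c_0>0$ such that, in both ensembles, the following holds with probability tending to one, simultaneously for all parameters (2).*

*Let $F:\{0,1\}^n\to\{0,1\}^n$ be computed by a Boolean circuit of fan-in two, with $s$ nodes (inputs and outputs included) and depth $h\ge1$, where*
$$sh\le N/(K\log N)^{C_0}.$$
*There are neurons $o_1,\dots,o_n$ and an integer $M=O(h\log^2N)$, the latter depending only on $h$ and $N$, with the following property. Choose any words $y^{-M},\dots,y^{-1}$ and put $y^t=F(y^{t-M})$ for $t\ge0$. Then there are a trajectory of (1) and a division of time into cycles $t=0,1,\dots$, each of length $2\log K+O(1)$, such that:*

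1. *Neuron $o_a$ fires once in cycle $t$ if $y^t_a=1$ and is silent otherwise. All other neurons fire once or twice per cycle.*
2. *No spike is in transit at the start of a cycle. If the phases are then changed by arbitrary amounts of at most $0.03$, all later spike counts per cycle stay the same and no spike moves by more than $0.03$. After $t$ further cycles the shifts are within $Ce^{-ct/\log N}$ of a common constant.*
3. *The trajectory converges to a periodic orbit that is stable in the same sense.*

The proof has three parts. We first find a thinly spread copy of the circuit inside the network. We then bound its effect on the timing of the other neurons. Finally, we follow the spikes and verify that the copy computes.

We measure time $t$ by its *level* $e^t$ and set $Z_i=e^t(I-V_i)/(I-1)$. This variable is constant between events, and neuron $i$ fires when the level reaches $Z_i$. A spike sent at level $z$ arrives at level $e^\tau z$. The updates are linear:
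$$
Z_i\mapsto\alpha Z_i\ \text{ on firing},\qquad Z_i\mapsto Z_i+\beta z\ \text{ on reception},\tag{3}
$$
with $\alpha=I/(I-1)$ and $\beta=\varepsilon e^\tau/(I-1)$. Let $\lambda>0$ solve
$$
\lambda^2=\alpha+\tfrac12\beta K(1+\lambda).\tag{4}
$$
It will be approximately the ratio between the levels of successive volleys when two clusters fire alternately. (Clustering under delayed inhibition is well known [11].) We have $\lambda=\beta K/2+O(1)$ and $R:=\alpha/\lambda=2e^{-\tau}/(K\varepsilon)+O(1/K)$. For large $K_0$, condition (2) gives
$$
1.10<e^\tau<1.11,\qquad 7.5<\beta<8,\qquad 0.25<R<0.265,\qquad \alpha>K/2.\tag{5}
$$

Only three properties of the random graph are needed. Distances and balls ignore the direction of connections. Self-connections, double connections and reciprocal connections count as graph cycles. Put
$$
D=24+2\lceil 12\log\log N/\log K\rceil,
$$
so that $\log^{24}N\le K^D\le(K\log N)^{26}$.

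- **(G1)** The neurons split into two halves, equal in size up to one. Every neuron has $K/2$ inputs from each half and $K$ outputs, up to relative error $\log^{-2}N$.
- **(G2)** $\|A-(K/N)\mathbf 1\mathbf 1^{\mathsf T}\|\le K^{3/4}$ in operator norm.
- **(G3)** For all but $\sqrt N$ neurons, the ball of radius $30D$ induces a tree.

These hold with probability tending to one. In (a), Chernoff's bound gives (G1), and the matrix Bernstein inequality [12] bounds the norm in (G2) by $C\sqrt{K\log N}$. In (b), (G1) is exact. For fixed $m\ge2$, the norm on $\mathbf 1^\perp$ of a sum of $m$ independent uniform permutation matrices converges in probability to $2\sqrt{m-1}$ [13]. Applying this to each block gives (G2).

Under (G1), a ball of radius $m$ has at most $(4K)^m$ neurons. In both ensembles the expected number of graph cycles of length $l\le60D+1$ is at most $(4K)^l$. Every exceptional ball in (G3) contains such a cycle. On the event (G1), the expected number of exceptional neurons is therefore at most $(K\log N)^C$. For small $c_0$ this is below $N^{1/4}$, and Markov's inequality gives (G3).

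From now on we fix any network satisfying (G1)–(G3). By (G2), every nonnegative row vector $\mu$ of mass at most one satisfies
$$
K^{-1}\|\mu A\|_2\le N^{-1/2}+K^{-1/4}\|\mu\|_2,\tag{6}
$$
and the same holds for $A^{\mathsf T}$.

We first bring the circuit to a standard form. Carry each bit together with its complement, so that negations become exchanges of wires. Copy values from layer to layer and distribute them through binary trees. Write AND as a NOR of two negations, OR as a negated NOR, and a copy as a double negation.

The result is a layered NOR circuit of width $O(s)$, with fan-in and fan-out at most two, that maps $(y,\bar y)$ to $(F(y),\overline{F(y)})$. By padding, its depth $h'=O(h\log N)$ is even, at least four, and depends only on $h$ and $N$. Identify the output layer with layer $0$, and give each node the parity of its layer.

For each $a$, add a *readout* node $o_a$ with two inputs. One is the node of layer $0$ that carries $\bar y_a$. The other is a new odd node without inputs. The resulting directed graph $H$ has $O(sh\log N)$ nodes, degrees at most five, and no loops, parallel edges or reciprocal edges.

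Let $L$ be the least odd integer above $3\log N$. Replace each edge of $H$ by a directed *wire* of $L$ edges, along which parities alternate. Call the new graph $H^*$, and call its nodes other than readouts *gates*. A gate $v$ carries a bit $b_v(k)$ at each step $k$ of its parity, with
$$
b_v(k)=\operatorname{NOR}\{b_u(k-1):u\to v\},\qquad k\ge1,\tag{7}
$$
where the NOR of no bits is $1$.

One passage around the circuit takes $2M:=h'L$ steps. At each even step $k>-2M$, assign to layer $0$ the word $(y^t,\bar y^t)$ with $t=(k+L-1)/2$, and propagate it forward. On the wires from the input-free nodes, let odd gates carry $1$ and even gates $0$. A wire contains an even number $L-1$ of intermediate negations, so this defines a solution of (7). In it,
$$
\text{the even input of }o_a\text{ carries }\bar y_a^t\text{ at step }2t,\quad\text{and its odd input always carries }1.\tag{8}
$$

To place $H^*$ in the network we route wires by random walks, an idea familiar from routing in expanders [14].

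**Lemma 1.** *There is a map of $H^*$ into the network, preserving directed edges, such that the ball of radius $30D$ around every image is a tree. Moreover, if two nodes have images within distance $3D$, then the shortest path between these images is the image of a path joining the two nodes in $H^*$, of the same length.*

*Proof.* Let $P$ be $A$ with its rows normalized. By (G1) and (G2), $\|P-\mathbf 1\mathbf 1^{\mathsf T}/N\|\le1/2$. Any two rows of $P^L$ therefore differ by at most $2\cdot2^{-L}=o(1/N)$. The column sums of $P^L$ are $(1+O(\log^{-2}N))^L=1+o(1)$. Hence all its entries are $(1+o(1))/N$.

Place the nodes of $H$ independently and uniformly. For each wire, use an independent auxiliary random variable to sample a $P$-walk of length $L$ from its head, conditioned to end at its tail.

Consider one wire, or two wires with a common end. Its image is a walk $Y_0,\dots,Y_m$ with $m=L$ or $2L$, and each possible image has probability $(1+o(1))N^{-1}K^{-m}$. Up to a factor $1+o(1)$, we may thus generate it by placing any one $Y_j$ uniformly and stepping along uniformly chosen inputs or outputs, as the directions require. A *local failure* is any of the following.

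- The two wires use the same connection at their common end. This has probability $O(1/K)$.
- Some $Y_j$ is exceptional in (G3). This has probability $O(L/\sqrt N)$.
- Some $Y_j,Y_l$ with $l-j>30D$ are within distance $3D$.

By (6), given $Y_j$, each value of such a $Y_l$ has probability at most $(2K^{-1/4})^{30D}+CN^{-1/2}$. The third event therefore has probability at most
$$CL^2(4K)^{3D}\left(K^{-6D}+N^{-1/2}\right)=o(1).$$

A *global failure* occurs if two wires without a common end come within distance $3D$. Their images are independent, so this has probability at most $CL^2(4K)^{3D}/N$.

We use the local lemma in the following form [15]. Suppose that, for each bad event, the bad events sharing a variable with it (itself included) have total probability at most $1/4$. Then all bad events can be avoided, and the expected number of resamplings needed to achieve this is at most the number of events. Here that total is at most
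$$
C/K+o(1)+C|H|L^2(4K)^{3D}/N,
$$
which is below $1/4$ for large $K_0$ and $C_0$.

Without failures, two nodes whose images are within distance $3D$ lie on one wire or on two adjacent wires, at most $30D$ steps apart. The image of the path between them does not backtrack, and it stays in a ball that is a tree. It is therefore the unique shortest path. ∎

Identify $H^*$ with its image $X$. By Lemma 1, the map is injective, $X$ has no additional internal connections, and no neuron outside $X$ has two connections with $X$. Also, every ball of radius $m\le D+2$ contains $O(m+1)$ neurons of $X$.

The neurons outside $X$ form the *background* $B$. Give each of them parity $0$ or $1$ according to its half in (G1), with two exceptions:

- A neuron that sends to a gate takes the parity of that gate.
- A neuron that receives from a gate takes the opposite parity.

These rules never conflict. All background inputs of a gate now have the gate's own parity. Each parity contains at least $N/3$ background neurons, since $K|X|=o(N)$.

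Let $S$ be the set of background neurons within distance two of $X$. A readout, or a neuron of $S$, has only $O(1)$ inputs that lie in $X$ or were reassigned. Indeed, in its tree-like neighborhood these inputs lead to distinct neurons of $X$ within distance two. Thus every background neuron or readout $i$ has
$$
\tfrac12K\left(1+O\!\left(K^{-1}1_{S\cup X}(i)+\log^{-2}N\right)\right)\tag{9}
$$
background inputs of each parity.

The circuit will disturb the background for all time, and we must show that the resulting timing errors do not accumulate. The mechanism is the averaging found in [5], which we need in a quantitative form that allows persistent forcing.

Call stochastic matrices $Q_k$ on $B$ *admissible* if the rows of parity opposite to $k$ are those of the identity, while each row $i$ of parity $k$ satisfies
$$
Q_k(i,j)\le\frac CK(A_{ij}+\delta_{ij}),\qquad Q_k(i,j)\ge\frac{A_{ij}}{2K}\ \text{ for $j$ of the opposite parity}.\tag{10}
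$$
Write $\operatorname{osc}x=\max_i x_i-\min_i x_i$.

**Lemma 2.** *Suppose that $x(l)=Q_lx(l-1)+f(l)$ for $k_0<l\le k$, with admissible $Q_l$ and $|f_i(l)|\le\theta\,(K^{-1}1_S(i)+\log^{-2}N)$. Then*
$$
\operatorname{osc}x(k)\le2e^{-c(k-k_0)/\log N}\operatorname{osc}x(k_0)+C\theta\left(\frac1K+\frac1{\log N}\right).\tag{11}
$$

*Proof.* Each row of $\Pi_m=Q_kQ_{k-1}\cdots Q_{k-m+1}$ is the law of a random walk. In two consecutive factors the walk makes one or two moves. Entrywise, therefore, $Q_lQ_{l-1}\le E+E^2$ with $E=C(A+\mathrm{Id})/K$. For a probability vector $\mu$ and large $K_0$, (6) gives
$$\|\mu Q_lQ_{l-1}\|_2\le K^{-1/5}\|\mu\|_2+CN^{-1/2}.$$
Using $Q_l\le\mathrm{Id}+E$ for a remaining single factor, every row of $\Pi_m$ has $\ell^2$ norm at most
$$
2K^{-\lfloor m/2\rfloor/5}+CN^{-1/2}.\tag{12}
$$

We first show that the walk rarely visits $S$. For $m\le D$, a row is supported on a ball of radius $m$, which contains $O((m+1)K^2)$ neurons of $S$. By the Cauchy–Schwarz inequality,
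$$
\|\Pi_m1_S\|_\infty\le\min\left\{1,\ CK\sqrt{m+1}\left(K^{-\lfloor m/2\rfloor/5}+N^{-1/2}\right)\right\}.
$$
By the choice of $D$, it follows that
$$
\sum_{m<D}\|\Pi_m1_S\|_\infty\le C,\qquad\|\Pi_D1_S\|_\infty\le C\log^{-2}N.\tag{13}
$$

Next we show that two walks mix. For $m\ge C\log N$, the bound (12) is $O(N^{-1/2})$. Let $Q_l$ be the rightmost factor of $\Pi_m$. By (9) and (10), at least $1/5$ of the mass of each row lies on parity $l-1$. Call this part $\nu$. Property (G2) gives
$$\left\|\nu A/K-\|\nu\|_1\mathbf 1^{\mathsf T}/N\right\|_2\le CK^{-1/4}N^{-1/2}.$$
Hence $(\nu A)_j/K\ge1/(10N)$ for all but $CK^{-1/2}N$ neurons $j$. By (10), the next factor puts mass at least $1/(20N)$ on each such background neuron of parity $l$. Any two rows then have at least $N/4$ of these neurons in common, so they share mass at least $1/80$. Iteration yields, for all $m$,
$$
\operatorname{osc}(\Pi_mx)\le2e^{-cm/\log N}\operatorname{osc}x.\tag{14}
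$$

Finally, write $x(k)=\Pi_{k-k_0}x(k_0)+\sum_{0\le m<k-k_0}\Pi_mf(k-m)$. By (13), the terms with $m<D$ contribute at most $C\theta(K^{-1}+D\log^{-2}N)$. For $m\ge D$, apply (13) to the rightmost $D$ factors and (14) to the others. Such a term has oscillation at most $C\theta e^{-c(m-D)/\log N}\log^{-2}N$. Summation gives (11). ∎

We now follow the spikes. Time is divided into *slots*, and cycle $t$ consists of slots $2t$ and $2t+1$. Slot $k$ begins at level $\zeta_k/3$, where the scales $\zeta_k$ are defined recursively below. The network is *prepared* for slot $k$ if at that moment no spike is in transit and $U_i=Z_i/\zeta_k$ satisfies the following table.

| Neuron | Range of $U_i$ |
|---|---|
| Background of parity $k$, or readout silent in slot $k-1$ | $[0.99,\,1.01]$ |
| Other background, or readout that fired in slot $k-1$ | $[1.2,\,1.3]$ |
| Gate of parity $k$ with bit $1$ | $[0.48,\,0.6]$ |
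| Gate of parity $k$ with bit $0$ | $[1.3,\,3.4]$ |
| Gate of the opposite parity | $[1.95,\,2.2]$ |

As the initial state we take $\zeta_0=1$ and $U_i=1,\ 1.25,\ 0.5,\ 2,\ 2$ in the five rows, using the bits $b_v(0)$. All readouts start in the first row.

By (3) and (5), a prepared slot consists of three groups of spikes. We give their levels in units of $\zeta_k$.

*Early spikes.* The gates in the third row fire at their levels $U_i$. Their spikes arrive before level $0.67$. They reach only readouts, gates of the opposite parity and background neurons of the opposite parity. None of these has fired yet, and each arrival raises $U_i$ by between $3.6$ and $4.8$.

*Regular spikes.* The background neurons of parity $k$ fire in $[0.99,1.01]$. So do the readouts in the first row that received no early spike. These spikes arrive in $[1.089,1.122]$, after all of them have been sent and before level $1.2$. Gates of the opposite parity receive none. Every other neuron receives at least $K/3$, after which it has $U_i>K$.

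*Late spikes.* Each gate of the opposite parity now fires. Its level lies in $[1.95,2.2]$ if it received no early spike, and in $[5.55,11.8]$ if it received one or two. Late spikes reach only neurons with $U_i>K$.

No neuron fires twice, because firing multiplies $U_i$ by $\alpha$. All spikes have arrived by level $14$. The updates (3) thus take the form
$$
Z(k+1)=W_kZ(k),\tag{15}
$$
where the nonnegative matrix $W_k$ depends only on which neurons fire in which group.

Let $z_i(k)$ be the unscaled level at which $i$ fires in slot $k$, with $z_i(k)=0$ if it is silent. Let $\bar z_k$ be the smallest level of a background spike in that slot, and define $\zeta_{k+1}=\lambda\bar z_k$. Suppose that the volley is narrow:
$$
\text{all background spikes of slot $k$ have levels in }[\bar z_k,\,e^\eta\bar z_k].\tag{16}
$$
Put $u_i=z_i(k)/\bar z_k$. By (9) and $\beta K/(2\lambda)=1+O(1/K)$,
$$
\frac{Z_i(k+1)}{\zeta_{k+1}}=Ru_i+O\!\left(\eta+K^{-1}+\log^{-2}N\right)+
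\begin{cases}
1&\text{for background and readouts},\\
2&\text{for gates of parity }k,\\
0&\text{for the other gates}.
\end{cases}\tag{17}
$$
Since $\bar z_k/\zeta_k\in[0.99,1.01]$, the term $Ru_i$ lies

- in $[0.245,0.271]$ after a regular spike;
- in $[0,0.161]$ after an early spike;
- in $[0.482,0.589]$ after a late spike without early input;
- in $[1.37,3.16]$ after a late spike with early input.

It vanishes for a silent neuron. The main terms of (17) therefore lie strictly inside the ranges of the table for slot $k+1$.

Fix the absolute constant $\eta$ small enough, and then $K_0$ large enough, that the errors cannot leave these ranges. All new values then exceed $1/3$, so nothing fires before the next slot begins. Thus (16) implies that the network is prepared for slot $k+1$. Moreover, a gate has bit $1$ there exactly when it received no early spike in slot $k$. This is the rule (7).

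It remains to prove (16). For $i\in B$ and $k\ge1$, put $x_i(k)=\log(z_i(l)/\lambda^l)$, where $l\in\{k-1,k\}$ has the parity of $i$. We show by induction that $\operatorname{osc}x(k)\le\eta$. In slot $0$, condition (16) holds with zero width, so (17) gives $\operatorname{osc}x(1)=O(K^{-1}+\log^{-2}N)$.

Assume the bound up to $k-1$, where $k\ge2$. The network is then prepared for all slots up to $k$. A background neuron of parity $k$ fires at level
$$
z_i(k)=\alpha z_i(k-2)+\beta\sum_jA_{ij}\left[z_j(k-2)+z_j(k-1)\right].\tag{18}
$$
For $j\in B$, put $\omega_{ij}=\beta A_{ij}/\lambda$ if the parities of $i$ and $j$ differ, and $\omega_{ij}=(\beta A_{ij}+\alpha\delta_{ij})/\lambda^2$ otherwise. By (4) and (9),
$$\sum_{j\in B}\omega_{ij}=1+O\!\left(K^{-1}1_S(i)+\log^{-2}N\right).$$
Neuron $i$ has at most one input from $X$, and none unless $i\in S$. That input contributes a fraction $O(1/K)$ of (18). With $\hat\omega$ denoting the row-normalized weights, we obtain
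$$
x_i(k)=\log\sum_{j\in B}\hat\omega_{ij}e^{x_j(k-1)}+O\!\left(K^{-1}1_S(i)+\log^{-2}N\right).
$$
The logarithm equals $\sum_jQ_k(i,j)x_j(k-1)$, where
$$
Q_k(i,j)=\int_0^1\frac{\hat\omega_{ij}e^{v x_j(k-1)}}{\sum_l\hat\omega_{il}e^{v x_l(k-1)}}\,dv .
$$
These weights are within a factor $e^\eta$ of $\hat\omega_{ij}$, so they satisfy (10). For neurons of the other parity, $x_i(k)=x_i(k-1)$. The same representation holds at all steps $2,\dots,k$, and Lemma 2 gives
$$
\operatorname{osc}x(k)\le C(1/K+1/\log N)\le\eta .
$$
This closes the induction, so the network follows (7) forever.

By (8), each readout is blocked by an early spike in every odd slot. It therefore enters slot $2t$ in the first row of the table, and it fires there exactly when $y_a^t=1$. This proves the first assertion of the theorem.

We turn to stability. Changing the phases by at most $0.03$ multiplies each $Z_i$ by a factor in $[e^{-0.03},e^{0.03}]$. The updates (3) have nonnegative coefficients, so all later values and spike levels change by factors in the same interval, as long as the same neurons fire in each group.

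The order of spikes within a group does not affect (15). The closest comparisons that decide whether a neuron fires have ratios $1.089/1.01$ and $1.2/1.122$, and both exceed $e^{0.06}$. By induction over groups and slots, the perturbed trajectory has the same firing pattern for all time.

For the decay of perturbations, let $Z'$ be any positive solution of (15) for $k\ge k_0$. Put $\xi_i(k)=Z_i'(k)/Z_i(k)$ and $\Omega=\operatorname{osc}\xi(k_0)$. Every later ratio of values or spike levels is a weighted average of the $\xi_i(k_0)$. All these ratios lie in one interval of length $\Omega$.

Let $\rho_i(k)$ be the ratio for the latest spike of the background neuron $i$ up to slot $k$. For $k\ge k_0+2$ and $i$ of parity $k$, equation (18) expresses $\rho_i(k)$ as an average. The weights on $B$ are $\omega_{ij}e^{x_j(k-1)-x_i(k)}$, and the spikes of $X$ have total weight $O(K^{-1}1_S(i))$. After normalizing the weights on $B$, Lemma 2 applies with $\theta=C\Omega$. Hence $\operatorname{osc}\rho(k)\le\Omega/2$ after $O(\log N)$ slots.

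By (17), each $Z_i(k+1)$ receives at least a tenth of its value from background spikes of slots $k-1$ and $k$. (The smallest share, about $2/11.8$, occurs for a gate that fired late.) Therefore $\operatorname{osc}\xi(k+1)\le\frac{19}{20}\Omega$. Iterating,
$$
\operatorname{osc}\xi(k)\le Ce^{-c(k-k_0)/\log N}\operatorname{osc}\xi(k_0).\tag{19}
$$
The intervals spanned by $\xi(k)$ are nested, so the ratios converge to a common constant. This proves the second assertion.

The finite system (7) is eventually periodic, so $W_{k+p}=W_k$ for some even $p$ and all large $k$. Apply (19) to $Z'(k)=Z(k+p)$. The ratios $Z_i(k+p)/Z_i(k)$ converge exponentially fast to a common $\Lambda>1$. Hence $\Lambda^{-m}Z(k+mp)$ converges as $m\to\infty$. The limit satisfies (15), the closed conditions of the table and $\operatorname{osc}x\le\eta$. It is a trajectory of period $\log\Lambda$, and the preceding stability argument applies to it. This completes the proof of the theorem. ∎

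Long irregular transients now follow from a choice of circuit.

**Corollary 1.** *Let $n=\lfloor N/(K\log N)^{C_1}\rfloor$ with $C_1$ a large constant, and let $q,r,w$ be positive integers with $qrw\le n$. Every network and parameter set covered by the theorem admits a trajectory, stable in the sense above, a set of $r$ neurons and an integer $T\ge2^n$ such that:*

1. *The firing pattern becomes periodic, but only after cycle $T$.*
2. *For $t$ uniform in $\{0,\dots,T-1\}$, the firing indicators of the $r$ neurons in cycles $t,\dots,t+w-1$ are within total variation distance $2^{-n}$ of independent Bernoulli variables of mean $2^{-q}$.*

The second statement concerns time averages along a single deterministic trajectory. Independent Bernoulli firing is the discrete-time Poisson process.

*Proof.* Put $\ell=n\lceil\log^4N\rceil$. Take a binary linear shift register sequence $\sigma$ of order $\ell$ and maximal period [16]. Every nonzero word of length $\ell$ occurs once per period as a window. Index $\sigma$ so that the all-one window starts at position $2^\ell-2$, and alter the register so that it remains in this state once it is reached.

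Let $F$ advance the register and compute $r$ further bits. Bit $a\in\{0,\dots,r-1\}$ is the product of the new register entries at positions $(aq+e)Mw$, for $0\le e<q$. Whatever these positions are, the circuit has size $O(\ell)$ and can be given a fixed depth $O(\log N)$. Thus $M=O(\log^3N)$ and $qrMw\le\ell$, and the theorem applies for large $C_1$.

For $0\le j<M$, let $y^{j-M}$ contain the window starting at position $jw$. In cycle $j+Mu$, the readout of bit $a$ then displays
$$
\prod_{e=0}^{q-1}\sigma\big(u+1+jw+(aq+e)Mw\big).
$$
In the $w$ cycles starting at $j_0+Mu_0$ we have $0\le u-u_0<w$. All factors in all these products therefore occupy distinct positions in the window of length $\ell$ starting at $u_0+1$. Their positions within that window depend only on $j_0$.

Put $T=M(2^\ell-3\ell)$. For each $j_0$, as $u_0$ runs through $0,\dots,2^\ell-3\ell-1$, that window takes all but $3\ell$ of the $2^\ell$ possible values, once each. The total variation distance is thus at most $3\ell2^{-\ell}\le2^{-n}$.

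Eventually every readout fires in every cycle. In cycle $T$ the register has not reached the all-one word, so some readout is silent. The pattern is therefore not yet periodic. ∎

The same construction limits what stability implies for prediction.

**Corollary 2.** *Fix $K$ and rational parameters (2) in ensemble (b). Suppose that a polynomial-time algorithm decides, from a network, a rational initial state and a neuron, whether that neuron ever fires. Suppose that, for all large even $N$, with probability at least $3/4$ over the network, it is correct on all instances whose answer is unchanged by phase errors up to $0.03$. Then $\mathrm{PSPACE}=\mathrm{BPP}$.*

*Proof.* Given a polynomial-space machine and an input, let $F$ be its one-step map, with one bit recording acceptance. This map has a circuit of polynomial size. Take all initial words equal to the starting configuration, and draw a network of sufficiently large polynomial size.

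With probability $1-o(1)$ the network satisfies (G1)–(G3), and resampling finds the embedding of Lemma 1 within polynomial time. The initial potentials $V_i=I-3(I-1)U_i$ are rational. The readout of the acceptance bit ever fires exactly when the machine accepts, and this is robust to the stated phase errors. The assumed algorithm thus decides acceptance with probability at least $3/4-o(1)$. ∎

In summary, for the parameters (2), almost every network in either ensemble contains stable trajectories that iterate arbitrary circuits within the stated bound. For large fixed degree in (b), or polylogarithmic degree in (a), this gives transients of length $\exp(N/\log^{C'}N)$ for some constant $C'$. The time margins that decide each firing stay bounded below, uniformly in time and network size, so no Poisson assumption is needed for stability.

More generally, the result separates two meanings of predictability. A bounded number of bits per neuron determines the entire future firing pattern of these trajectories, in the spirit of [5]. Computing that future can nevertheless be as hard as any computation in polynomial space.

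Our theorem concerns specially prepared open sets of initial states, a drive close to threshold, and irregular firing in a vanishing fraction of the neurons. It does not establish transients of length $e^{cN}$ from typical initial states, nor the fully asynchronous state seen in simulations.
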